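# Sample Sharing in Sparse Shrunk Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shrunk additive models (SSAM) use one $\ell_1$ penalty to select both feature interactions and training samples. We ask how many samples such a model has to keep. For bounded continuous kernels, we show that a predictor with unit coefficient norm can be reproduced to root mean square error $O(\varepsilon)$ from a number of samples controlled by the largest degrees of freedom of a single component. The number $d$ of components does not enter. For Mercer kernels and any design, $O(\varepsilon^{-1})$ samples and $O(\varepsilon^{-2})$ nonzero coefficients suffice simultaneously, and both orders are optimal in the worst case. Without positive definiteness, order $\varepsilon^{-2}$ samples can be necessary. For Mercer kernels, we also prove that the worst-case uniform error over $m\ge 9q$ data points, when $q$ of them are kept, has exact order $q^{-1}\sqrt{\min\{d,q,\log(m/q)\}}$. In regression with bounded responses and Mercer kernels, when the target is well approximated with bounded coefficient norm, a post-processed SSAM attains excess risk $O(\sqrt{\log(md)/m})$ with $O((m/\log(md))^{1/4})$ samples. SSAM itself can keep the square of this number.

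## 1. Introduction

Additive models describe a high-dimensional regression function by components that each depend on few features. Sparse versions select the relevant components (Ravikumar et al., 2009), and shrunk versions allow interactions of a fixed order (Kandasamy & Yu, 2016). A separate line of work selects the samples that appear in a kernel expansion, by coefficient regularization (Roth, 2004; Shi et al., 2011; 2019) or by Nyström approximation (Bach, 2013; Alaoui & Mahoney, 2015; Rudi et al., 2015).

Liu, Chen and Huang (2020) introduced SSAM to perform both selections at once. Its coefficients form a table with one row for each sample and one column for each interaction. Their analysis gives learning rates and an optimality condition for an entry to vanish. It does not bound the number of nonzero rows, which is the number of training records that the predictor refers to.

Counting rows differs from counting entries, because one retained sample supplies a kernel function to every component. If samples can be shared, the row count can be much smaller than any bound on the number of terms suggests. On the other hand, different components may need different samples. This paper determines how much sharing is possible. All kernels are continuous and bounded by one, and the predictor to be compressed has coefficient norm at most one. The contributions are as follows.

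- **Sample counts free of $d$.** For any kernels and design, the number of samples is bounded by a dyadic sum of single-component degrees of freedom (Theorem 1). For Mercer kernels this gives $O(\varepsilon^{-1})$ samples together with $O(\varepsilon^{-2})$ coefficients. Both orders are sharp in the worst case, and the first fails for general kernels (Proposition 1).
- **A converse for individual kernels.** With a common kernel and sufficiently many i.i.d. features and samples, single-component degrees of freedom also give a lower bound. It loses a logarithmic factor and a ratio of maximal to average leverage (Theorem 2).
- **The exact uniform error.** For Mercer kernels and $m\ge9q$, the worst-case uniform error on the data is determined up to absolute constants, jointly in $q$, $d$ and $m$ (Theorem 3).
- **Consequences for SSAM.** For Mercer kernels and large $d$, optimal sharing forces the $\ell_1$ norm to grow in the worst case (Proposition 2). For Mercer kernels and bounded responses, a polynomial-time post-processing of SSAM satisfies an oracle inequality with a square-root sample count, which SSAM itself can miss (Theorem 4).

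## 2. Shrunk Additive Models with Shared Samples

Let $\mathcal X\subset\mathbb R^n$ be compact. Fix $d$ distinct subsets of $k$ features, and let $x^{(j)}$ be the restriction of $x$ to the $j$-th subset. Liu et al. take all $d=\binom nk$ subsets. Each component has a continuous kernel $K^{(j)}$ with $|K^{(j)}|\le1$. For $u\in\mathcal X$, we call
$$K^{(j)}_u(x)=K^{(j)}(u^{(j)},x^{(j)})$$
an *atom*. A kernel is *Mercer* if it is also symmetric and positive semidefinite. In that case $\|\cdot\|_K$ denotes the norm of its reproducing kernel Hilbert space (RKHS). Outside Section 5, $c$ and $C$ are positive absolute constants.

### 2.1. Sparse shrunk additive models

A finitely supported array $\alpha=(\alpha^{(j)}_u)$ defines the predictor $f_\alpha=\sum_{j,u}\alpha_u^{(j)}K^{(j)}_u$. Write $\|\alpha\|_1$ for the sum of its absolute entries, $\|\alpha\|_0$ for the number of nonzero entries, and
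$$\operatorname{smp}(\alpha)=\#\{u:\alpha^{(j)}_u\ne0\text{ for some }j\}.$$
The number of selected interactions is at most $\|\alpha\|_0$.

Given data $\{(x_i,y_i)\}_{i=1}^m$, an array is *on the sample* if it uses only the points $x_1,\dots,x_m$. SSAM computes
$$\hat\alpha\in\mathop{\arg\min}_{\alpha\text{ on the sample}}\Big\{\frac1m\sum_{i=1}^m(y_i-f_\alpha(x_i))^2+\lambda\|\alpha\|_1\Big\}.\tag{1}$$

### 2.2. Degrees of freedom of one component

Let $P$ be a probability measure on $\mathcal X$. It may be the input distribution or the empirical measure, whose norm is written $\|\cdot\|_m$. On $L^2(P)$ define
$$\Sigma_j=\int K_u^{(j)}\otimes K_u^{(j)}\,dP(u),\qquad \|h\|_{j,\mu}^2=\langle h,(\Sigma_j+\mu^2)^{-1}h\rangle_P\quad(\mu>0).$$
Up to the order of the kernel arguments, $\Sigma_j$ is the operator $L_{\tilde K^{(j)}}$ of Liu et al. The ridge regression identity reads
$$\mu^2\|h\|_{j,\mu}^2=\min_{\psi\in L^2(P)}\Big\{\Big\|h-\int\psi(u)K^{(j)}_u\,dP(u)\Big\|_P^2+\mu^2\|\psi\|_P^2\Big\}.\tag{2}$$

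The *leverage* of $u$ is $\ell_{j,\mu}(u)=\|K_u^{(j)}\|^2_{j,\mu}$, as in Bach (2017). Put
$$\mathcal N(\mu)=\max_{j}\sup_{u\in\mathcal X}\ell_{j,\mu}(u),\qquad \mathcal Q(\varepsilon)=\sum_{i\ge0}\mathcal N(2^i\varepsilon).$$
These quantities involve a maximum over components, not a sum. We always have $\mathcal N(\mu)\le\mu^{-2}$.

### 2.3. A sample sharing construction

Let $\|\alpha\|_1\le1$ and $0<\varepsilon\le1$. List the nonzero terms as $f_\alpha=\sum_a\alpha_a\phi_a$ with $\phi_a=K^{(j_a)}_{u_a}$. If $\mathcal N(\varepsilon)=0$, all atoms vanish in $L^2(P)$ and we return zero. Otherwise set $\mu_i=2^i\varepsilon$, and let $I\ge0$ be the first index with $\mathcal N(\mu_I)\le1/2$.

**Step 1: common pool.** For $0\le i<I$, draw a batch $X_i$ of $b_i=\lceil16\mathcal N(\mu_i)\rceil$ independent points from $P$. All components use the same batches. Component $j$ marks each $x\in X_i$ independently with probability $\omega_{j,i}(x)=16\ell_{j,\mu_i}(x)/b_i$.

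**Step 2: correction from fine to coarse scales.** For an atom $\phi$ of component $j$ and a level $0\le l\le I$, start from $r_l=\phi$. For $i=l,\dots,I-1$, set
$$w_i=(\Sigma_j+\mu_i^2)^{-1}r_i,\qquad h_i=\frac1{b_i}\sum_{x\in X_i\text{ marked by }j}\frac{\langle w_i,K_x^{(j)}\rangle_P}{\omega_{j,i}(x)}K_x^{(j)},\qquad r_{i+1}=\Sigma_jw_i-h_i.$$
Define $G_l\phi=\sum_{i=l}^{I-1}h_i$, so that $G_I\phi=0$.

**Step 3: thinning.** Decompose $\phi_a=\sum_{l=-1}^{I-1}D_{a,l}$, where
$$D_{a,-1}=\phi_a-G_0\phi_a,\qquad D_{a,l}=G_l\phi_a-G_{l+1}\phi_a\quad(l\ge0).$$
Let $p_{a,-1}=\min\{1,|\alpha_a|\mathcal N(\varepsilon)\}$. For $l\ge0$, the *basic version* takes $p_{a,l}=1$, and the *sparse version* takes $p_{a,l}=\min\{1,|\alpha_a|\mu_l/\varepsilon^2\}$. With fresh independent variables $\eta_{a,l}\sim\mathrm{Bernoulli}(p_{a,l})$, return the array $\beta$ obtained by expanding
$$f_\beta=\sum_{a,l}\alpha_a\frac{\eta_{a,l}}{p_{a,l}}D_{a,l}.\tag{3}$$

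The output uses only components present in $\alpha$. If $P$ is the empirical measure and $\alpha$ is on the sample, then $\beta$ is on the sample, and each solve involves an $m\times m$ matrix.

### 2.4. Comparisons with related methods

Table 1 lists what the closest methods give in our setting. To our knowledge, no earlier bound on the number of samples is both $o(\varepsilon^{-2})$ and free of $d$.

*Table 1. Orders sufficient for error $\varepsilon$ in $\|\cdot\|_m$, with arbitrary Mercer kernels and $\|\alpha\|_1\le1$. A star means up to logarithmic factors.*

| Method | Samples | Nonzero coefficients |
|---|---|---|
| Maurey sampling (Pisier, 1981) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Uniform Nyström points, common to all components (Rudi et al., 2015) | $\varepsilon^{-2}$ * | $d\,\varepsilon^{-2}$ * |
| Discrepancy coresets in the direct sum of the RKHSs (Karnin & Liberty, 2019; Phillips & Tai, 2020; Dwivedi & Mackey, 2024) | $\sqrt d\,\varepsilon^{-1}$ * | $\sqrt d\,\varepsilon^{-1}$ * |
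| Theorem 1 | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |

Maurey sampling and coresets preserve the coefficient norm, whereas our construction may increase it. Proposition 2 shows that an increase is unavoidable.

Several ingredients are borrowed.

1. Subtracting a linear approximation before sampling the residual is due to Makovoz (1996) and was developed by Siegel & Xu (2024). Here the linear parts of all components are carried by the same samples.
2. Correcting a Monte Carlo estimate with fresh batches is the idea of the golfing scheme (Gross, 2011) and of Krieg (2019).
3. Step 3 is a multilevel Monte Carlo estimator (Heinrich, 2001; Giles, 2008).
4. The uniform bound combines the perceptron potential argument, a simultaneous greedy selection like that of Wirtz & Haasdonk (2013), and discrepancy-based halving as in Grønlund et al. (2019).

A dictionary indexed by samples and feature subsets also underlies the highly adaptive lasso (Munch et al., 2024), for which Weng & Qiu (2026) compare knot screening algorithms.

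## 3. Theoretical Analysis

The first result holds for every design $P$, with no independence or incoherence condition.

**Theorem 1.** *Let $\|\alpha\|_1\le1$ and $0<\varepsilon\le1$.*

*(1) For arbitrary kernels, the basic version of (3) satisfies*
$$\mathbb E\|f_\alpha-f_\beta\|_P^2\le4\varepsilon^2,\qquad \mathbb E\operatorname{smp}(\beta)\le19\,\mathcal Q(\varepsilon).$$

*(2) For Mercer kernels, the sparse version satisfies*
$$\mathbb E\|f_\alpha-f_\beta\|_P^2\le148\,\varepsilon^2,\qquad \mathbb E\operatorname{smp}(\beta)\le19\,\mathcal Q(\varepsilon)\le\frac{19}{\varepsilon},\qquad \mathbb E\|\beta\|_0\le\frac{137}{\varepsilon^2}.$$

By Markov's inequality, the bounds hold together with probability at least $1/2$ after multiplication by six. For Mercer kernels the table can thus be reduced to $O(\varepsilon^{-1})$ rows while its number of entries stays at Maurey's order. The following examples show that neither order can be improved.

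**Proposition 1.** *For each $q\ge1$ and each statement below, there are a finite $\mathcal X$ with uniform $P$, kernels, and an array with $\|\alpha\|_1=1$ for which the statement holds.*

*(a) There is one Mercer kernel, and $\operatorname{smp}(\beta)\le q$ implies $\|f_\alpha-f_\beta\|_P\ge1/(\sqrt8\,q)$.*

*(b) There are $2q$ linear kernels, and every $\beta$ using at most $q$ components has $\|f_\alpha-f_\beta\|_P\ge1/(4\sqrt q)$.*

*(c) There are $2q$ non-Mercer kernels of rank one, and $\operatorname{smp}(\beta)\le q$ implies $\|f_\alpha-f_\beta\|_P\ge1/(4\sqrt q)$.*

We next give a converse for a prescribed kernel. Suppose that the $n$ features are i.i.d. under $P$ and that all components use the same kernel. Let $\Pi_j$ be the orthogonal projection onto the functions of $x^{(j)}$ that integrate to zero in each of their $k$ variables. Define
$$\Sigma_j^\circ=\Pi_j\Sigma_j\Pi_j,\qquad \mathcal N^\circ(\mu)=\operatorname{tr}\big[\Sigma_j^\circ(\Sigma_j^\circ+\mu^2)^{-1}\big],\qquad \kappa(\mu)=\frac{\mathcal N(\mu)}{\mathcal N^\circ(\mu)}.$$
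The trace does not depend on $j$.

**Theorem 2.** *In this setting, let $x_1,\dots,x_m$ be i.i.d. from $P$ and assume $\mathcal N^\circ(\mu)\ge2$. Put $M=\lceil32\mathcal N(\mu)\log(em)\rceil$. Assume that $m\ge M$ and that the model contains $M$ pairwise disjoint feature subsets. With probability at least $1-1/m$, there is $\alpha$ on the sample with $\|\alpha\|_1=1$ such that every $\beta$ on the sample with $\operatorname{smp}(\beta)\le\mathcal N^\circ(\mu)/2$ satisfies*
$$\|f_\alpha-f_\beta\|_P\ge\frac{\mu}{17\sqrt{\kappa(\mu)\log(em)}}.$$

Section 5 gives kernels for which Theorems 1 and 2 agree up to logarithms.

We now require the prediction to be preserved at every data point. Define
$$U(q,d,m)=\sup\ \inf_{\beta}\ \max_{i\le m}|f_\alpha(x_i)-f_\beta(x_i)|.$$
The supremum is over all samples of size $m$, all $d$ Mercer kernels, and all $\alpha$ on the sample with $\|\alpha\|_1\le1$. The infimum is over $\beta$ on the sample with $\operatorname{smp}(\beta)\le q$.

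**Theorem 3.** *For all $q,d\ge1$ and $m\ge9q$,*
$$c\,\frac{\sqrt{\min\{d,q,\log(m/q)\}}}{q}\le U(q,d,m)\le C\,\frac{\sqrt{\min\{d,q,\log(m/q)\}}}{q}.$$

For example, take Mercer kernels and a classifier with unit coefficient norm and margin $\gamma$ on the data. All its training labels can be preserved with $O(\gamma^{-1}\sqrt{\min\{d,\log(2m)\}})$ samples.

The next result gives the cost of sharing in coefficient norm.

**Proposition 2.** *Let the kernels be Mercer, and let $\alpha$ be on the sample with $\|\alpha\|_1\le1$. For every $q\ge1$ and $B\ge1$, there is $\beta$ on the sample with $\operatorname{smp}(\beta)\le q$, $\|\beta\|_1\le B$ and*
$$\|f_\alpha-f_\beta\|_m\le C\max\Big\{\frac1q,\frac1{B\sqrt q}\Big\}.$$
*If $d\ge2q$, this order is attained by some sample, kernels and $\alpha$.*

With many components, error $O(1/q)$ therefore requires $B$ of order at least $\sqrt q$ in the worst case. A method that keeps the $\ell_1$ norm bounded cannot always achieve it.

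Finally, let the data be i.i.d. from a distribution with $|y|\le1$. Write $f_\rho$ for the regression function, $\mathcal E$ for the least squares risk, and $\pi$ for clipping to $[-1,1]$. For $0<\delta<1$, set
$$\lambda=\sqrt{\frac{32\log(2md/\delta)}m},\qquad \mathcal D=\min_{\alpha\text{ on the sample}}\big\{\|f_\alpha-f_\rho\|_m^2+\lambda\|\alpha\|_1\big\}.$$

**Theorem 4.** *(1) Let the kernels be Mercer. From a solution of (1), a randomized algorithm with expected running time polynomial in $m$ and $d$ computes $\hat\beta$ on the sample such that, with confidence $1-2\delta$,*
$$\mathcal E(\pi f_{\hat\beta})-\mathcal E(f_\rho)\le C(\mathcal D+\lambda^2),\qquad \|\hat\beta\|_0\le\frac{C\mathcal D}{\lambda^2},\qquad \operatorname{smp}(\hat\beta)\le\frac{C\sqrt{\mathcal D}}{\lambda}.$$

*(2) If $\lambda\le1/17$ and $d\ge1/\lambda$, there is a problem with linear kernels on which, with confidence $1-\delta$, we have $\mathcal D\le\lambda$ and every solution of (1) has $\operatorname{smp}(\hat\alpha)\ge1/(68\lambda)$.*

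*(3) For each $q$, there is a problem with Mercer kernels and $\mathcal D\le\lambda$ on which $\operatorname{smp}(\beta)\le q$ implies $\mathcal E(\pi f_\beta)-\mathcal E(f_\rho)\ge1/(8q^2)$.*

When $\mathcal D=O(\lambda)$, part (1) gives excess risk $O(\lambda)$ with $O(\lambda^{-1/2})$ samples. Part (3) shows that this count is optimal for that risk in the worst case. Part (2) shows that SSAM can keep its square.

The condition $\mathcal D=O(\lambda)$ covers the integral representations used by Liu et al. Suppose that $f_\rho=\sum_j\int\psi_j(u)K_u^{(j)}dP(u)$, where $P$ is the input distribution. The choice $\alpha^{(j)}_{x_t}=\psi_j(x_t)/m$ and a variance computation give
$$\mathbb E\mathcal D\le\lambda\sum_j\|\psi_j\|_{L^1(P)}+\frac4m\Big(\sum_j\|\psi_j\|_P\Big)^2.$$

## 4. Proofs

### 4.1. Proof of Theorem 1

**Lemma 1.** *For every atom $\phi=K_u^{(j)}$ and $0\le l\le I$,*
$$\mathbb E\|\phi-G_l\phi\|_P^2\le4\mu_l^2\,\ell_{j,\mu_l}(u).$$

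*Proof.* Drop the index $j$. The residual $r_i$ depends only on earlier batches and their marks. Condition on these, and put $\psi(x)=\langle w_i,K_x\rangle_P$. Then
$$\int\psi(x)K_x\,dP(x)=\Sigma w_i,\qquad \|\psi\|_P^2=\langle w_i,\Sigma w_i\rangle_P\le\|r_i\|_{\mu_i}^2.$$
A point has $\omega_i(x)=0$ only if $K_x=0$ in $L^2(P)$. Hence $h_i$ is an average of $b_i$ independent vectors with mean $\Sigma w_i$. Bounding their variance by their second moment gives, conditionally,
$$\mathbb E\|r_{i+1}\|_{\mu_i}^2\le\frac1{b_i}\int_{\omega_i>0}\frac{\psi^2\,\ell_{\mu_i}}{\omega_i}\,dP\le\frac{\|r_i\|_{\mu_i}^2}{16}.$$
The norms $\|\cdot\|_\mu$ decrease with $\mu$. Therefore
$$\big(\mathbb E\|r_i\|_{\mu_i}^2\big)^{1/2}\le4^{l-i}\|\phi\|_{\mu_l}\qquad(l\le i\le I).$$

Since $r_i=\mu_i^2w_i+h_i+r_{i+1}$, we have
$$\phi-G_l\phi=\sum_{i=l}^{I-1}\mu_i^2w_i+r_I.$$
The spectral theorem gives $\|\mu_i^2w_i\|_P\le\mu_i\|r_i\|_{\mu_i}$. Moreover,
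$$\operatorname{tr}[\Sigma(\Sigma+\mu_I^2)^{-1}]=\int\ell_{\mu_I}\,dP\le\tfrac12.$$
This forces $\Sigma\preceq\mu_I^2$, so $\|r_I\|_P\le\sqrt2\,\mu_I\|r_I\|_{\mu_I}$. Minkowski's inequality now yields
$$\big(\mathbb E\|\phi-G_l\phi\|_P^2\big)^{1/2}\le\mu_l\|\phi\|_{\mu_l}\Big(\sum_{i=l}^{I-1}2^{l-i}+\sqrt2\,2^{l-I}\Big)\le2\mu_l\|\phi\|_{\mu_l}.\qquad\square$$

**Lemma 2.** *If $K^{(j)}$ is Mercer, then for all $u\in\mathcal X$ and $\mu>0$,*
$$\mu\,\ell_{j,\mu}(u)\le\tfrac12,\qquad \sum_{i\ge0}\mu_i\,\ell_{j,\mu_i}(u)\le4.$$

*Proof.* Let $J$ be the natural map from the RKHS to $L^2(P)$. Then $\Sigma_j=(JJ^*)^2$. Let $(\gamma_r,e_r)$ be the eigenpairs of $JJ^*$ with $\gamma_r>0$. The vectors $J^*e_r/\sqrt{\gamma_r}$ are orthonormal in the RKHS. By Bessel's inequality, the numbers $c_r=\langle K_u^{(j)},e_r\rangle_P^2/\gamma_r$ sum to at most one.

The atom lies in the range of $J$, hence in the closed span of the $e_r$. Thus
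$$\mu\,\ell_{j,\mu}(u)=\sum_rc_r\frac{\gamma_r\mu}{\gamma_r^2+\mu^2}.$$
Each fraction is at most $1/2$. It is also at most $\min\{\mu/\gamma_r,\gamma_r/\mu\}$, whose sum over a dyadic sequence of $\mu$ is at most four. $\square$

*Proof of Theorem 1.* For $i<I$ we have $b_i\le18\mathcal N(\mu_i)$, so the pool has at most $18\mathcal Q(\varepsilon)$ points. An original center $u_a$ outside the pool is used only if some $\eta_{a,-1}=1$. The expected number of these events is at most $\mathcal N(\varepsilon)$. This proves the sample bound for both versions.

The thinning variables are independent of each other and of the $D_{a,l}$. Hence
$$\mathbb E\|f_\alpha-f_\beta\|_P^2=\sum_{a,l}\alpha_a^2\,(p_{a,l}^{-1}-1)\,\mathbb E\|D_{a,l}\|_P^2.\tag{4}$$
If $p=\min\{1,|\alpha_a|\theta\}$, then $\alpha_a^2(p^{-1}-1)\le|\alpha_a|/\theta$. By Lemma 1, the terms with $l=-1$ contribute at most $4\varepsilon^2$. This proves part (1).

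Now let the kernels be Mercer. Lemma 2 gives $\mathcal N(\mu)\le1/(2\mu)$, and so $\mathcal Q(\varepsilon)\le1/\varepsilon$. For $l\ge0$, Lemma 1 and the monotonicity of leverage give
$$\mathbb E\|D_{a,l}\|_P^2\le36\mu_l^2\,\ell_{j_a,\mu_l}(u_a).$$
The remaining terms of (4) thus contribute at most
$$36\varepsilon^2\sum_a|\alpha_a|\sum_{l\ge0}\mu_l\,\ell_{j_a,\mu_l}(u_a)\le144\varepsilon^2.$$

It remains to count coefficients. Let $N_{j,l}$ be the number of points marked by $j$ in batches $l,\dots,I-1$. Then
$$\mathbb EN_{j,l}=16\sum_{i=l}^{I-1}\int\ell_{j,\mu_i}\,dP.$$
Lemma 2 and $\sum_{l\le i}\mu_l\le2\mu_i$ imply
$$\mathbb EN_{j,0}\le16/\varepsilon,\qquad \sum_{l\ge0}\mu_l\,\mathbb EN_{j,l}\le128.$$
The expansion of $D_{a,-1}$ has at most $1+N_{j_a,0}$ terms. For $l\ge0$, that of $D_{a,l}$ has at most $N_{j_a,l}$ terms. Therefore
$$\mathbb E\|\beta\|_0\le\frac1{2\varepsilon}\Big(1+\frac{16}\varepsilon\Big)+\frac{128}{\varepsilon^2}\le\frac{137}{\varepsilon^2}.\qquad\square$$

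### 4.2. Proof of Proposition 1

For (a), take $2q$ points, the kernel $K(u,x)=\mathbf 1\{u=x\}$, and all coefficients equal to $1/(2q)$. A predictor using at most $q$ points vanishes on at least $q$ others. Its squared error is at least $1/(8q^2)$.

For $0<\vartheta<1$, define the *spiked design*
$$\mathcal X_{M,\vartheta}=\{x\in\mathbb R^M:\ \text{one coordinate is }\pm1\text{ and all others are }\pm\vartheta\}.$$
Under the uniform measure, the coordinate functions are orthogonal and have norm at least $\vartheta$. Take $k=1$, $M=2q$, $\vartheta=1/2$ and $f_\alpha(x)=M^{-1}\sum_jx^{(j)}$.

For (b), use $K^{(j)}_u(x)=u^{(j)}x^{(j)}$. Omitting $q$ components leaves squared error at least $\vartheta^2q/M^2=1/(16q)$.

For (c), use $K^{(j)}_u(x)=\mathbf 1\{|u^{(j)}|=1\}\,x^{(j)}$. Each point supplies a nonzero atom to just one component, so the same bound applies. $\square$

### 4.3. Proof of Theorem 2

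Number the disjoint subsets $1,\dots,M$. Set
$$f_\alpha=\frac1M\sum_{t=1}^MK^{(t)}_{x_t},\qquad q=\lfloor\mathcal N^\circ(\mu)/2\rfloor,\qquad v_t(u)=(\Sigma_t^\circ+\mu^2)^{-1/2}\Pi_tK_u^{(t)}.$$
We omit the argument $\mu$ from $\mathcal N$, $\mathcal N^\circ$ and $\kappa$. Applying $\Pi_t$ inside the first norm in (2) can only decrease the minimum, so $\|v_t(u)\|_P^2\le\mathcal N$. For $u\sim P$, the second moment operator of $v_t(u)$ is at most the identity and has trace $\mathcal N^\circ$. In particular $\mathcal N^\circ\le\mathcal N$ and $q\le M/2$.

Fix $T\subset\{1,\dots,m\}$ with $|T|=q$. For $t\le M$ outside $T$, put
$$Z_t=\operatorname{dist}^2\big(v_t(x_t),\operatorname{span}\{v_t(x_i):i\in T\}\big)\in[0,\mathcal N].$$
Conditioning on the points in $T$ shows that $\mathbb EZ_t\ge\mathcal N^\circ-q\ge\mathcal N^\circ/2$. The $Z_t$ are independent, because they depend on disjoint columns of the data matrix. There are at least $M/2$ of them. The multiplicative Chernoff bound gives
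$$\Pr\Big\{\sum_tZ_t<\frac{M\mathcal N^\circ}8\Big\}\le\exp\Big(-\frac{M\mathcal N^\circ}{32\mathcal N}\Big)\le(em)^{-2q}.$$
There are at most $m^q$ sets $T$. With probability at least $1-1/m$, the sum is therefore at least $M\mathcal N^\circ/8$ for all of them.

The projections $\Pi_t$ are mutually orthogonal. Each annihilates all atoms of the other components, since these omit at least one of its variables. Also $\|(\Sigma_t^\circ+\mu^2)^{-1/2}\|\le1/\mu$. Thus, if $\beta$ uses only points indexed by $T$,
$$\|f_\alpha-f_\beta\|_P^2\ge\sum_{t\le M,\ t\notin T}\|\Pi_t(f_\alpha-f_\beta)\|_P^2\ge\frac{\mu^2}{M^2}\sum_tZ_t\ge\frac{\mu^2}{264\,\kappa\log(em)}.$$
The last step uses $M\le33\mathcal N\log(em)$. $\square$

### 4.4. Proof of Theorem 3

**Lemma 3.** *Let finitely many functions $h_a$ belong to the RKHSs of Mercer components $j_a$, and let $\tau\ge1$ be an integer. There are at most $\tau-1$ sample points, and combinations $g_a$ of atoms of component $j_a$ at these common points, such that*
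$$\max_{i\le m}\sum_a(h_a-g_a)(x_i)^2\le\frac1\tau\sum_a\|h_a\|_K^2.$$
*The coefficients of $g_a$ have $\ell_1$ norm at most $\sqrt{\tau-1}\,\|h_a\|_K$.*

*Proof.* Start with $r_a=h_a$. Choose a sample point $x$ maximizing $\sum_ar_a(x)^2$, and replace every $r_a$ by $r_a-r_a(x)K_x^{(j_a)}$. By the reproducing property, $\|r_a\|_K^2$ decreases by at least $r_a(x)^2$.

Over $\tau$ steps the maxima sum to at most $\sum_a\|h_a\|_K^2$. Stop just before the step with the smallest maximum, and put $g_a=h_a-r_a$. The squared step coefficients of $g_a$ sum to at most $\|h_a\|_K^2$, which gives the last assertion. $\square$

We also use the partial coloring theorem of Lovett & Meka (2015), with its tolerance sent to zero by compactness:

> If $v_r\in\mathbb R^N$ and $c_r\ge0$ satisfy $\sum_re^{-c_r^2/16}\le N/16$, then some $\chi\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,v_r\rangle|\le c_r\|v_r\|_2$ for all $r$.

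**Upper bound $q^{-1/2}$.** Apply Lemma 3 to $h_a=|\alpha_a|^{1/2}\phi_a$ with $\tau=q$. By Cauchy–Schwarz, $\sum_a\operatorname{sgn}(\alpha_a)|\alpha_a|^{1/2}g_a$ is within $q^{-1/2}$ of $f_\alpha$ at every sample point.

**Upper bound $2\sqrt d/q$.** Let $\tau=\lceil q/2\rceil$. Maurey sampling in the Hilbert direct sum of the RKHSs gives a $\tau$-term approximation whose component errors satisfy $\sum_j\|h_j\|_K^2\le1/\tau$. Apply Lemma 3 to these $d$ errors. The corrected predictor uses at most $2\tau-1\le q$ points. By Cauchy–Schwarz its uniform error is at most $\sqrt d/\tau$.

**Upper bound $C\sqrt{\log(m/q)}/q$.** Put $q_0=\lfloor q/17\rfloor$. If $q_0<64$, the first bound suffices. Otherwise, starting from $f_\alpha$, repeat the following step while the current expansion $\sum_aw_a\phi_a$ has $M>q_0$ nonzero terms. The step preserves $\sum_a|w_a|\le1$.

Let $A$ index the $\lceil M/2\rceil$ smallest absolute weights. Each is at most $2/M$, so $\sum_{a\in A}w_a^2\le2/M$. Apply Lemma 3 to $h_a=w_a\phi_a$, $a\in A$, with $\tau=\lceil q_0(q_0/M)^{1/2}\rceil$. It uses at most $q_0(q_0/M)^{1/2}$ points, and the vectors $v_i=((h_a-g_a)(x_i))_{a\in A}$ satisfy
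$$\|v_i\|_2\le\sqrt2\,q_0^{-1}(q_0/M)^{1/4}.$$

Apply partial coloring to the $v_i$ with $c_i=4\sqrt{\log(64m/q_0)}$, and to the extra vector $(|w_a|)_{a\in A}$ with threshold zero. The hypothesis holds because $q_0/64+1\le|A|/16$. After changing the sign of $\chi$ if necessary, at least $M/8$ coordinates equal $-1$.

Replace $w_a$ by $w_a(1+\chi_a)$ for $a\in A$. The extra constraint preserves the $\ell_1$ norm, and at most $7M/8$ terms remain. The old expansion minus the new one equals
$$-\sum_{a\in A}\chi_ag_a-\sum_{a\in A}\chi_a(h_a-g_a).$$
Add the first sum, with its sign, to the output and discard the second. The discarded function has absolute value at most $c_i\|v_i\|_2$ at $x_i$.

At the end, add the at most $q_0$ remaining terms to the output. The successive values of $M$ decrease geometrically and exceed $q_0$, so
$$\sum(q_0/M)^{1/2}\le16,\qquad\sum(q_0/M)^{1/4}\le31.$$
The output uses at most $17q_0\le q$ points and has uniform error at most $C\sqrt{\log(m/q)}/q$.

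**Lower bound.** Let
$$L=\min\{d,\ q,\ \lfloor\log_2(2m/(9q))\rfloor\}\ge1,\qquad b=\lceil2q/L\rceil\le3q/L.$$
A *block* consists of special points $u_1,\dots,u_L$ and ordinary points $(z,\sigma)\in\{1,\dots,L\}\times\{\pm1\}^L$. With orthonormal vectors $e_0,\dots,e_L$, define for $j\le L$
$$\Phi_j(u_t)=\mathbf 1\{t=j\}\,e_0,\qquad \Phi_j(z,\sigma)=\frac{\sigma_j}{\sqrt2}\Big(\frac{e_0}{\sqrt L}+e_z\Big).$$
These vectors have norm at most one.

Take $b$ blocks in mutually orthogonal spaces. They contain $bL(2^L+1)\le m$ points. Add points and components with zero feature vectors until there are $m$ and $d$ of them. Embed the points in $\mathbb R^n$ so that any two differ in every coordinate, and let $K^{(j)}$ be the Gram kernel of $\Phi_j$. The target $f_\alpha$ gives weight $1/(bL)$ to $K^{(j)}_{u_j}$ for every $j\le L$ in every block.

Suppose that $\beta$ uses at most $q$ points and has uniform error $\Delta$. Some block contains at most $L/2$ of these points, and we work in that block. The error at $(z,\sigma)$ has the form $2^{-1/2}\sum_j\sigma_jE_{j,z}$. Maximizing over $\sigma$ gives
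$$\sum_j|E_{j,z}|\le\sqrt2\,\Delta\qquad\text{for every }z.\tag{5}$$

Let $Z$ be the set of labels $z$ of the retained ordinary points, and choose $z_0\notin Z$. For at least $L/2$ indices $j$, the point $u_j$ is not retained. For each such $j$ there are numbers $c_{j,z}$, equal to zero outside $Z$, with
$$E_{j,z}=\frac1{bL^{3/2}}-\frac1L\sum_{z'\in Z}c_{j,z'}-c_{j,z}.$$
Since $c_{j,z}=E_{j,z_0}-E_{j,z}$, it follows that
$$\frac1{bL^{3/2}}=E_{j,z_0}+\frac1L\sum_{z\in Z}(E_{j,z_0}-E_{j,z}).$$
Sum over these $j$, and use (5) and $|Z|\le L/2$. We obtain $1/(2b\sqrt L)\le2\sqrt2\,\Delta$, so $\Delta\ge\sqrt L/(12\sqrt2\,q)$. Finally, $L\ge c\min\{d,q,\log(m/q)\}$. $\square$

### 4.5. Proof of Proposition 2

By scaling, assume $\|\alpha\|_1=1$. Put
$$N=\lceil q/2\rceil,\qquad\tau=1+\min\{\lfloor q/2\rfloor,\lfloor(B-1)^2/4\rfloor\}.$$
Apply Lemma 3 to $|\alpha_a|^{1/2}\phi_a$ and rescale. This gives functions $g_a$ with coefficient norms at most $\sqrt{\tau-1}$ and $\sum_a|\alpha_a|\,\|\phi_a-g_a\|_m^2\le1/\tau$.

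Draw $a_1,\dots,a_N$ independently with probabilities $|\alpha_a|$, and set
$$f_\beta=\sum_a\alpha_ag_a+\frac1N\sum_{r=1}^N\operatorname{sgn}(\alpha_{a_r})(\phi_{a_r}-g_{a_r}).$$
This uses at most $q$ points, and $\|\beta\|_1\le1+2\sqrt{\tau-1}\le B$. Its expected squared error is at most $1/(N\tau)$. Since $\tau\ge\min\{q/2,B^2/9\}$, the upper bound follows.

For sharpness, let the sample be all of $\mathcal X$ and let unused kernels be zero. Proposition 1(a) gives the term $1/q$. For the other term, take linear kernels on $\mathcal X_{2q,\vartheta}$ with $\vartheta=1/(4B)$, and the target $(2q)^{-1}\sum_jx^{(j)}$.

There are $q$ coordinates in which no retained point has a spike. The slopes of $f_\beta$ in these coordinates have absolute sum at most $\vartheta B=1/4$, while the target slopes sum to $1/2$. Orthogonality and Cauchy–Schwarz give error at least $\vartheta/(4\sqrt q)=1/(16B\sqrt q)$. $\square$

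### 4.6. Proof of Theorem 4

The compressed predictor may have a large coefficient norm, so we control its generalization through its number of terms. In this subsection $P$ is the input distribution.

**Lemma 4.** *With confidence $1-\delta$, every $\beta$ on the sample satisfies*
$$\|\pi f_\beta-f_\rho\|_P^2\le C\|\pi f_\beta-f_\rho\|_m^2+C(\|\beta\|_0+1)\lambda^2.$$

*Proof.* We use the following consequence of Theorems 9.4, 9.5 and 11.2 of Györfi et al. (2002). For a fixed linear space $V$ of dimension at most $N$, for $m'$ i.i.d. inputs, and for $0<t\le2$,
$$\Pr\big\{\exists g\in V:\ \|\pi g-f_\rho\|_P>2\|\pi g-f_\rho\|_{m'}+t\big\}\le(C/t)^{C(N+1)}e^{-m't^2/1152}.$$
The event is empty for $t>2$.

The lemma is trivial when $\|\beta\|_0>m/2$, since its left side is at most four. Otherwise fix a support of $N\le m/2$ pairs of sample and component indices, and condition on the inputs it involves. The span of its atoms is now fixed, and $m'\ge m/2$ independent inputs remain. Their empirical norm is at most $\sqrt2\,\|\cdot\|_m$.

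Apply the displayed bound with $t^2=C'(N+1)\log(2md/\delta)/m$ and $C'$ large. A union bound over the at most $(md)^N$ supports and over $N$ completes the proof. $\square$

**Part (1).** Conditionally on the inputs, Hoeffding's inequality gives, with confidence $1-\delta$,
$$\max_{t,j}\Big|\frac1m\sum_i(y_i-f_\rho(x_i))K_{x_t}^{(j)}(x_i)\Big|\le\frac\lambda4.$$
Put $R=\|\hat\alpha\|_1$. On this event, comparison with any $\alpha$ in (1) yields
$$\|f_{\hat\alpha}-f_\rho\|_m^2+\lambda R\le\|f_\alpha-f_\rho\|_m^2+\lambda\|\alpha\|_1+\tfrac\lambda2\|\hat\alpha-\alpha\|_1.$$
Consequently
$$\|f_{\hat\alpha}-f_\rho\|_m^2+\tfrac12\lambda R\le\tfrac32\mathcal D.\tag{6}$$

If $R\le\lambda$, return $\hat\beta=0$. Otherwise apply Theorem 1(2) to $\hat\alpha/R$, with the empirical measure and $\varepsilon=\sqrt{\lambda/R}$. Repeat until its three bounds hold with an extra factor six, and multiply the result by $R$. Each trial can be checked and succeeds with probability at least $1/2$. Comparison with zero in (1) gives $R\le1/\lambda$. Thus $\varepsilon\ge\lambda$, and each trial takes polynomial time.

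In both cases,
$$\|f_{\hat\beta}-f_{\hat\alpha}\|_m^2\le C\lambda R,\qquad\|\hat\beta\|_0\le CR/\lambda,\qquad\operatorname{smp}(\hat\beta)\le C\sqrt{R/\lambda}.$$
By (6), $R\le3\mathcal D/\lambda$, which proves the two counts. Clipping does not increase the distance to $f_\rho$, so $\|\pi f_{\hat\beta}-f_\rho\|_m^2\le C\mathcal D$. Lemma 4 gives the risk bound.

**Part (2).** Put $M=\lfloor1/(17\lambda)\rfloor$. Use the uniform design on $\mathcal X_{M,1/2}$, with the remaining features equal to zero. Take linear kernels and $y=f_\rho(x)=M^{-1}\sum_{j\le M}x^{(j)}$.

With confidence $1-\delta$, the following two events hold.

- Each of the $M$ coordinates has a spike in some sample. The failure probability is at most $Me^{-m/M}\le\delta/2$.
- All off-diagonal entries of the empirical Gram matrix of these coordinates have absolute value at most $\lambda/4$. By Hoeffding's inequality and $M^2\le md$, the failure probability is at most $\delta/2$.

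The first event gives $\mathcal D\le\lambda$. As there is no noise, it also gives $\|f_{\hat\alpha}-f_\rho\|_m^2\le\lambda$. On the second event, the Gram matrix has least eigenvalue at least $1/4-M\lambda/4\ge1/8$. If more than half of the $M$ slopes of $f_{\hat\alpha}$ vanished, its squared error would exceed $1/(16M)>\lambda$. Hence at least $M/2$ components are active.

In an active component, a minimizer uses only samples with a spike in that coordinate. Otherwise the same slope could be obtained with a smaller penalty. Each sample has exactly one spike, so $\operatorname{smp}(\hat\alpha)\ge M/2\ge1/(68\lambda)$.

**Part (3).** Use the example of Proposition 1(a), with $y=1/(2q)$ and all other kernels zero. The observed responses can be fitted exactly with coefficient norm at most one, so $\mathcal D\le\lambda$. The lower bound is unaffected by clipping. $\square$

## 5. Examples

Smoothness lowers the sample count of Theorem 1. In this section constants may depend on $k$ and on the stated kernel and design constants, but not on $d$. Asymptotic statements refer to $\varepsilon\to0$.

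**Hölder kernels.** Suppose that each kernel is Hölder of order $s\in(0,1]$ in its center. Suppose also that
$$P\{x:\|x^{(j)}-u^{(j)}\|\le h\}\ge ch^k\qquad\text{for all }j,\ u\in\mathcal X,\ 0<h\le1.$$
In (2), let $\psi$ be the normalized indicator of this set. Then $\ell_{j,\mu}(u)\le C(h^{2s}\mu^{-2}+h^{-k})$. Optimizing $h$ gives
$$\mathcal Q(\varepsilon)=O(\varepsilon^{-p}),\qquad p=\frac{2k}{k+2s}.$$
This is the capacity exponent used by Liu et al., and no positive definiteness is needed.

**Periodic kernels.** Let the features be independent and uniform on $[0,1]$, and let $K(u,x)=\Psi(x-u)$ with $\Psi$ periodic. The leverage is then constant, and
$$\mathcal N(\mu)=\sum_{\xi\in\mathbb Z^k}\frac{|\hat\Psi(\xi)|^2}{|\hat\Psi(\xi)|^2+\mu^2}.$$
The quantity $\mathcal N^\circ(\mu)$ is the same sum over frequencies with no zero coordinate. Counting frequencies gives Table 2. In each row $\kappa$ stays bounded, so Theorems 1 and 2 agree up to logarithmic factors under the size conditions of Theorem 2.

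*Table 2. Orders of the lower and upper sample counts for periodic kernels.*

| Size of the Fourier coefficients | $\mathcal N^\circ(\varepsilon)$ | $\mathcal Q(\varepsilon)$ |
|---|---|---|
| Isotropic: $(1+\lVert\xi\rVert)^{-b}$, $b>k$ | $\varepsilon^{-k/b}$ | $\varepsilon^{-k/b}$ |
| Product: $\prod_l(1+\lvert\xi_l\rvert)^{-b}$, $b>1$ | $\varepsilon^{-1/b}\log^{k-1}(1/\varepsilon)$ | $\varepsilon^{-1/b}\log^{k-1}(1/\varepsilon)$ |
| Gaussian: $e^{-b\lVert\xi\rVert^2}$, $b>0$ | $\log^{k/2}(1/\varepsilon)$ | $\log^{k/2+1}(1/\varepsilon)$ |

## 6. Conclusion

At fixed coefficient norm and mean square accuracy, the number of samples that an additive kernel model must keep is bounded independently of its number of interactions. For Mercer kernels, the worst-case sample count has the order of the square root of the worst-case coefficient count, and one construction attains both. The $\ell_1$ penalty alone does not always produce this sharing, but a post-processing step does.

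Two questions remain open here. Theorem 2 leaves a logarithmic gap for individual kernels, and a larger one when leverage is uneven. We also do not know whether a single convex penalty attains the sample count of Theorem 4(1).
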